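\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\nt}[1]{\mathtt{#1}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\mm}{\mathrm{mm}}

\begin{document}

\title{\bf Exact Generalization of RNA Energy Parameters Is Undecidable in a Fixed Nearest Neighbor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an algorithm can certify that RNA energy parameters generalize to all unseen sequences. We show that none can, even when the true parameters are given. The setting is one fixed linear model, the Turner model with its hairpin length table extended to a large constant size, and the parameters are arbitrary integers. It is undecidable whether two parameter vectors that differ in a single hexaloop bonus predict the same minimum free energy structures. This holds under the promise that either they agree on every sequence, or the probability that they share an optimal structure on a random sequence tends to zero with its length. It is also undecidable whether the model without hexaloop features can learn the structures that a given vector predicts. For the A-U, C-G, G-U base pair counting model, we show that compatibility of an infinite training set is decidable in polynomial time when the set is given by a finite automaton. It is undecidable when the set is a family of stem-loops given by a linear grammar, and so is the question whether the average measured energies $(-2,-3,-1)$ predict such a family.
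\end{abstract}

\section{Introduction}
RNA secondary structure is commonly predicted by minimizing a free energy. Energy models have grown from base pair counting \cite{Nus78} to the nearest neighbor model of Turner and coworkers \cite{Zuker81,MatTur99}, and on to models with thousands of parameters fitted to known structures \cite{Andronescu10,Zakov11}. Since the purpose of such a model is to fold new molecules, one needs to know both whether it can fit the known structures and whether the fit extends to unknown ones.

The first question has an exact answer. Forouzmand and Chitsaz \cite{Forouzmand13} called a model \emph{learnable} if some choice of parameters predicts every training structure. Chitsaz and Aminisharifabad \cite{Chitsaz14} characterized those parameters, allowing ties, as a normal cone of a polytope that is computable from the data. Both papers left open how to assess generalization. Statistical bounds \cite{Balcan21} address that question when training and test sequences have the same distribution. They do not apply when the test sequences are longer than those used in training, and they do not certify a whole RNA family.

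In this paper, we show that the exact theory of learnability has no counterpart for generalization. We fix the Turner model with a hairpin length table of a certain large size. Given true parameters and learned parameters, no algorithm can decide whether the learned ones predict the same structures. No algorithm can even tell 100\% from vanishing accuracy on long random sequences, where a prediction counts as correct only if the whole structure is optimal. The parameter values in this reduction are far from the measured ones. We therefore also study the three-parameter model of \cite{Chitsaz14} with the average measured energies. There, generalization to a family of stem-loops described by a grammar is undecidable, while families described by finite automata can be handled by linear programming.

The closest earlier results concern automata and grammars. Krob \cite{Krob94} proved that equivalence of tropical weighted automata is undecidable. This remains true for a fixed number of states \cite{Gaubert06,Daviaud17}, and we follow \cite{Daviaud17} in placing the input of a fixed machine in the weights. Chen, Ma, and Li \cite{Chen25} related length generalization to decidability of equivalence and deduced that it has no computable bound for context-free grammars; see \cite{Yang26} for transformers. The reductions for automata and grammars are free to introduce states and to forbid transitions. The Turner model offers neither freedom: every structure is allowed and has finite energy, and adjacent loops share only one base pair. We use the classical idea of checking a computation through mirrored configurations \cite{Hartmanis67}. Errors are exposed by rival structures, which also serve as certificates in RNA design \cite{Zhou24}.

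\section{Methods}

\subsection{Preliminaries}
A \emph{structure} of a sequence $x$ is a set of disjoint noncrossing A-U, C-G, and G-U pairs, each enclosing at least three nucleotides. Isolated pairs are allowed. A linear model assigns to a structure $s$ the energy
\begin{equation}
G(x,s,\h)=\langle c(x,s),\h\rangle,
\end{equation}
where $c(x,s)\in\mathbb{Z}^k$ is the feature vector and $\h\in\mathbb{R}^k$. Let $M(x,\h)$ be the set of minimum free energy (MFE) structures. We say that $\h$ \emph{predicts} $(x,y)$ if $y\in M(x,\h)$. As in \cite{Chitsaz14}, $H(D)$ is the set of nonzero vectors that predict every member of a training set $D$, and $D$ is \emph{compatible} if $H(D)\neq\emptyset$.

Let $\mathcal{T}_\ell$ be the Turner model with length tables up to $\ell$, in which all table entries are free parameters. We use the default convention of \cite{Lorenz11}: the neighbors of a pair contribute to mismatch terms whether or not they are paired. The energy is the sum of the following terms.
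\begin{itemize}
\item A hairpin of size $n\geq4$ closed by $(i,j)$ has energy $\init(n)+\mm(x_ix_j;x_{i+1},x_{j-1})$, where $\init(n)=\init(\ell)$ for $n>\ell$. Tetraloops and hexaloops also receive a bonus that depends on their whole sequence. A hairpin of size 3 has energy $\init(3)$ plus a terminal pair penalty.
\item Stacks and $1\times1$, $1\times2$, and $2\times2$ interior loops have tabulated energies. We write such a loop as $\alpha/\alpha'$, listing both strands from $5'$ to $3'$ with their paired ends. The outer pair joins the first letter of $\alpha$ to the last letter of $\alpha'$. The rotated loop $\alpha'/\alpha$ has the same energy.
\item Bulges, other interior loops, and multiloops have an initiation term and the usual further terms.
\item Each outermost pair $(i,j)$ contributes an exterior term $\mathrm{ext}(x_ix_j;x_{i-1},x_{j+1})$, or a dangling end term if a neighbor is missing.
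\end{itemize}
The \emph{type} of a pair $(i,j)$ with $i<j$ is the word $x_ix_j$. The empty structure has energy $0$.

\subsection{Undecidability of exact generalization}
Let $\Lambda$ denote the hexaloop $\nt{GCAGUGAU}$, written with its closing pair.

\begin{theorem}\label{thm:main}
Let $S$ be a recursively enumerable set of positive integers. There are an integer $\ell$ and integer parameter vectors $\h_N,\h'_N$ of $\mathcal{T}_\ell$, affine in $N$, with the following properties. The vector $\h'_N$ has no hexaloop bonuses, $\h_N$ differs from it only in the bonus of $\Lambda$, and
\begin{enumerate}
\item[(a)] if $N\notin S$, then $M(x,\h_N)=M(x,\h'_N)$ for every sequence $x$;
\item[(b)] if $N\in S$, there is a word $z$ such that $M(x,\h_N)\cap M(x,\h'_N)=\emptyset$ whenever $z$ is a substring of $x$;
\item[(c)] if $N\in S$, there are two sequences with unique MFE structures under $\h_N$ such that no vector without hexaloop bonuses makes both structures uniquely optimal.
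\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
There is a fixed $\ell$ such that the following hold for integer parameter vectors $\h,\h'$ of $\mathcal{T}_\ell$.
\begin{enumerate}
\item Deciding whether $M(x,\h)=M(x,\h')$ for all $x$ is $\Pi^0_1$-complete. No computable function of $(\h,\h')$ bounds the length of the shortest counterexample.
\item Let $a_n$ be the probability that $\h$ and $\h'$ share an MFE structure on a uniformly random sequence of length $n$. No algorithm distinguishes the case that $a_n=1$ for all $n$ from the case that $a_n\to0$.
\item It is undecidable whether some vector without hexaloop bonuses makes every structure in $\{(x,y)\ |\ M(x,\h)=\{y\}\}$ uniquely optimal, that is, whether the smaller model is learnable from these data in the sense of \cite{Forouzmand13}.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $S$ to be the halting set. A counterexample can be verified by folding, so the problem in item 1 is in $\Pi^0_1$. It is hard by (a) and (b), and a computable length bound would decide it. A long random sequence contains $z$ with probability tending to one, which gives item 2. Item 3 follows from (a) and (c).
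\end{proof}

The rest of this section proves Theorem \ref{thm:main}. We arrange that $\Lambda$ can be optimal only at the tip of a long stem whose interior loops record a pattern of marks. The distances between the marks encode a computation. If the pattern is malformed, the input is wrong, or a step is incorrect, then the same nucleotides have a fold of lower energy.

\subsection{From computations to words}
Fix a deterministic Turing machine, with one tape infinite to the right, that accepts $1^N$ iff $N\in S$. Write a configuration as a finite row of cells between distinct left and right end markers, with the state attached to the scanned cell. Its successor is written with the same number of cells, and is undefined if the head would leave them. Encode the letters by distinct blocks in $\{-1,1\}^b$. Because of the end markers, no coded configuration is a proper prefix or suffix of another.

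Put $\sigma_t=6+(t\bmod3)$, $\gamma_0=20$, and $\gamma_t=21+(t\bmod 3)$ for $t\geq1$. The two-letter word $c_t=(-\gamma_t,\gamma_t)$ is a \emph{center}. Let $R$ be the set of words of integers
\begin{equation}\label{equ:word}
-1,\ 5^{p-1},\ c_0,\ -2,\ 1^{q-2},\ -5,\ c_1,\ \rho_1,\ c_2,\ \rho_2,\ \ldots,\ c_\nu,\ \rho_\nu,
\end{equation}
where exponents denote repetition, $p\geq2$ is even, $q\geq3$ is odd, and $\nu\geq1$. Each row $\rho_t$ has even length. Its odd-numbered entries form its \emph{input track} and the others its \emph{output track}. We require the following.
\begin{itemize}
\item For some $N'\geq1$, the output track of $\rho_1$ is $\sigma_2$ times the code of an initial configuration on $1^{N'}$, with any number of blank cells. Its input track has $-1$ as entry number $bN'+1$, and $2$ elsewhere.
\item For $t\geq2$, the input track of $\rho_t$ is $\sigma_t$ times the code of a configuration, and the output track is $\sigma_{t+1}$ times the code of its successor. Both codes are reversed when $t$ is even.
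\item The output configuration of $\rho_\nu$ is accepting.
\end{itemize}
The language $R$ is regular. Indeed, the successor relation is a local condition on aligned tracks, the $-1$ in $\rho_1$ is aligned with the start of the last input cell, and the conditions for $t\geq2$ depend only on $t$ modulo 6.

Nothing so far relates different rows. Suppose that a center occupies places $j,j+1$ of a word $v\in R$. It has a \emph{collision at radius} $r\geq1$ if $v_{j-r}+v_{j+1+r}=0$ and $v_{j-r}\cdots v_{j+1+r}$ does not contain both letters of another center.

\begin{lemma}\label{lem:words}
The first collision of $c_0$ is at radius $\min(p,q)$. Moreover, for any even $p\geq 2$, there is a word in $R$ with $q=2bN+1$ and no collision at $c_1,\ldots,c_\nu$ iff $N\in S$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{equ:word}), since $p\neq q$.

Reading leftward from $c_1$ gives $-5,1^{q-2},-2,20$. Reading rightward gives $\pm\sigma_2$ at even radii and $2$ at odd radii, except for $-1$ at radius $r=2bN'+1\geq3$. If $r<q$ there is a collision at radius $r$. If $r>q$ there is one at radius $q$. If $r=q$ there is none.

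Let $t\geq2$. At odd radii, $c_t$ compares the output track of $\rho_{t-1}$ with the input track of $\rho_t$. Both have entries $\pm\sigma_t$, and they are read from the same end of the configuration. Different configurations differ before either code ends, which gives a collision. Equal configurations give rows of equal length and no collision at odd radii inside the rows. In that case the entries compared at even radii have different absolute values, and so do the letters of $c_{t-1}$ and $c_{t+1}$.

Hence there is no collision at $c_1,\ldots,c_\nu$ iff $q=2bN'+1$ and the rows form an accepting computation on $1^{N'}$.
\end{proof}

\subsection{From words to distances}
Choose a finite directed graph with integer vertex labels whose walks from initial to final vertices spell exactly the words of $R$. We may assume that every edge lies on such a walk, that initial vertices have no incoming edges, that final vertices have no outgoing edges, and that each vertex records whether the letter $-5$ has been read. An edge is \emph{central} if its labels form a center. It is \emph{counted} if it is not central and lies in the part of (\ref{equ:word}) that ends with $-5$. The labels of a noncentral edge differ by at most 31.

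Subdivide each edge $e$ into seven directed \emph{links} $(e,1),\ldots,(e,7)$. Let $\theta_{e,0}$ and $\theta_{e,7}$ be the labels of the tail and head of $e$. Let the numbers $\theta_{e,i}$, over all $e$ and $1\leq i\leq6$, be distinct members of $\{1000,1000^2,\ldots\}$. Put $d=100\max\theta_{e,i}$, and give the link $(e,i)$ the length
\begin{equation}
d+\theta_{e,i}-\theta_{e,i-1}\in[0.98d,\,1.02d].
\end{equation}
A link that leaves an initial vertex or enters a final vertex has \emph{capacity} 4. Any other link has capacity 3 if its edge is central, 1 if its edge is counted, and 2 otherwise.

A \emph{pattern} is a word $w=w_0\cdots w_n$ with $n\geq1$, $w_0=w_n=4$, and all other letters in $\{0,1,2,3\}$. A position $i$ with $w_i\neq0$ is a \emph{mark} of \emph{level} $w_i$, and a mark of level 1 is a \emph{tally}. The distances between consecutive marks are the \emph{gaps}. A pattern \emph{follows} a walk from an initial to a final vertex if its gaps are the lengths of the successive links. Every seventh mark then corresponds to a vertex of the walk, and we call these marks \emph{ports}.

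\begin{lemma}\label{lem:gaps}
\begin{enumerate}
\item[(i)] Two multisets of at most three links with the same total length are equal.
\item[(ii)] In a pattern that follows a walk, two marks are at distance $7d+2\gamma$, with $20\leq\gamma\leq23$, iff they are the ports of a center $(-\gamma,\gamma)$.
\item[(iii)] In such a pattern, two marks outside a central edge are symmetric about its midpoint iff they are ports at equal radius whose labels sum to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The multisets have the same size, since all lengths are close to $d$. Let $n_{e,i}$ be the difference of the multiplicities of $(e,i)$, so that $\sum|n_{e,i}|\leq6$. In the difference of the total lengths, the labels contribute at most $6\cdot23$ in absolute value. Each $\theta_{e,i}$ with $1\leq i\leq6$ has coefficient $n_{e,i}-n_{e,i+1}$, of absolute value at most 6. All these coefficients must therefore vanish. Thus $n_{e,1}=\cdots=n_{e,7}$, and the common value is zero.

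(ii), (iii) Number the marks from zero. Up to a common shift, mark $j$ is at position $jd+\theta_j$, where $\theta_j$ is a label if $7\mid j$ and a positive multiple of 1000 otherwise. In (ii), the numbers of the two marks differ by 7 and their offsets differ by $2\gamma$. In (iii), their numbers have the same sum as those of the two central ports, and their offsets sum to zero. In either case both marks are ports or neither is, and the condition on offsets excludes the latter. The converses are immediate.
\end{proof}

\subsection{Energy parameters}
Put
\begin{equation}
\ell=30d,\qquad \mu_0=2bN,\qquad u=28\mu_0+18,\qquad K=2du.
\end{equation}
We encode the letters of a pattern by nucleotides in two ways:
\begin{center}
\begin{tabular}{c|ccccc}
$a$&0&1&2&3&4\\ \hline
$\tau(a)$&$\nt G$&$\nt C$&$\nt U$&$\nt A$&$\nt A$\\
$\beta(a)$&$\nt U$&$\nt A$&$\nt A$&$\nt A$&$\nt G$
\end{tabular}
\end{center}
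By default, all stack and small interior loop entries, all initiation terms, and all entries of $\mm$ equal $20K$, and all other parameters equal zero. The exceptions are as follows.

\medskip\noindent\emph{Loops with two pairs.} The following loops and their rotations are called \emph{cheap}.
\begin{center}
\begin{tabular}{lll}
Name&Loop&Energy\\ \hline
carrier&$\nt{GC}\,\tau(a)\,\nt G/\nt U\,\beta(a)\,\nt{AU}$, \ $0\leq a\leq3$&$2$ if $a=1$, otherwise $0$\\
cap&$\nt{UGAG}/\nt{UGAG}$&$-u$\\
mirror&$\nt{GC}/\nt{GC}$&$0$\\
mirror&$\nt C\,\tau(a)\,\nt G/\nt C\,\tau(a')\,\nt G$, \ $0\leq a,a'\leq2$&$4$ for each of $a,a'$ equal to 1\\
repeat&$\nt{UUAU}/\nt{AUUA}$&$-u$
\end{tabular}
\end{center}

\noindent\emph{Exterior terms.} We set $\mathrm{ext}(\nt{GC};\cdot,\cdot)=-4u$ when neither neighbor is $\nt G$.

\medskip\noindent\emph{Hairpins.} For $1\leq a,a'\leq3$ we set $\mm(\nt{CG};\tau(a),\tau(a'))=-2K\max(a,a')$. We also set
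\begin{equation}
\mm(\nt{UA};\nt G,\nt A)=\mm(\nt{UA};\nt A,\nt G)=-8K,\qquad \mm(\nt{UA};\nt G,\nt G)=-10K.
\end{equation}
Call $m$ \emph{illegal} if $1\leq m<3.5d$ and $m$ is not the length of a directed path of one, two, or three links. We set
\begin{equation}\label{equ:init}
\init(3m+1)=\begin{cases}
K&\text{if $m$ is illegal},\\
(2\kappa+1)K&\text{if $m$ is the length of a link of capacity $\kappa$},\\
2K+2u+45&\text{if $m=7d+40$},\\
4K+1&\text{if $m-7d\in\{42,44,46\}$}.
\end{cases}
\end{equation}
This is well defined by Lemma \ref{lem:gaps}(i). We choose the bonus of the tetraloop $\nt{UUAUUA}$ so that its total energy is $0.6du$. This defines $\h'_N$. To obtain $\h_N$, we also choose the bonus of $\Lambda$ so that its total energy is 1. All entries are integers and are affine in $N$.

\medskip
A hairpin is \emph{cheap} if it has a nonzero bonus, or if both its $\init$ and $\mm$ terms are exceptional. Apart from the exterior loop, every loop that is not cheap has energy at least $10K$. A \emph{stem} is a nested sequence of pairs in which consecutive pairs bound a cheap loop and the innermost pair closes a cheap hairpin. Its energy includes its exterior term. For example, $(\nt{UUA})^r$ with $r\geq2$ carries a stem of energy
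\begin{equation}\label{equ:repeat}
0.6du-(\lfloor r/2\rfloor-1)u,
\end{equation}
made of the tetraloop and repeat loops.

\begin{lemma}\label{lem:stems}
Under $\h_N$ or $\h'_N$, every MFE structure of every sequence consists of stems placed side by side, each of energy at most zero.
\end{lemma}
\begin{proof}
Start at an outermost pair and move inward through cheap loops. Suppose that we reach a loop that is not cheap. Delete the pairs visited. This removes a loop of energy at least $10K$, and its branches acquire exterior terms, which are nonpositive.

Carriers and caps use only the pair types $\nt{GU},\nt{UG}$, mirror loops only $\nt{GC},\nt{CG}$, and repeat loops only $\nt{UA},\nt{AU}$. So the visited loops belong to one of these three groups. Carriers and repeat loops preserve the pair type. A cap leads inward from $\nt{UG}$ to $\nt{GU}$, so at most one cap is visited. Hence the visited cheap loops and the old exterior term total at least $-4u$, and the deletion lowers the energy, unless we visited $r>4$ repeat loops. In that case each of the two released strands contains $(\nt{UUA})^r$. Fold both as in (\ref{equ:repeat}). The total change in energy is at most $-10K+ru+1.2du-(r-3)u<0$.

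Thus every outermost pair belongs to a stem. A stem of positive energy could be deleted.
\end{proof}

For a pattern $w$, write $\tau_i=\tau(w_i)$ and $\beta_i=\beta(w_i)$, and define
\begin{equation}\label{equ:seq}
x(w)=\nt{UG}\,\tau_0\,(\nt{GC}\,\tau_1)\cdots(\nt{GC}\,\tau_n)\,\nt G\ (\nt U\beta_n\nt A)\cdots(\nt U\beta_0\nt A)\,\nt G.
\end{equation}
Number its positions from 0 to $6n+7$. The pairs $(3i,6n+7-3i)$ for $0\leq i\leq n$ form a stem $y(w)$ under $\h_N$. It consists of a cap, carriers for $w_1,\ldots,w_{n-1}$, and $\Lambda$. If $w$ has $T$ tallies, its energy is
\begin{equation}\label{equ:E}
E=1+2T-u.
\end{equation}

Two marks $i<j$ give rise to hairpins of size $3(j-i)+1$ in $x(w)$. The \emph{upper} hairpin, which exists if $i\geq1$, is closed by the $\nt C$ before $\tau_i$ and the $\nt G$ after $\tau_j$. The \emph{lower} hairpin is closed by the $\nt U$ before $\beta_j$ and the $\nt A$ after $\beta_i$. Take the upper one if neither mark has level 4, and the lower one otherwise. Its exterior term is zero and its energy is
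\begin{equation}\label{equ:probe}
\init(3(j-i)+1)-2K\lambda,
\end{equation}
where $\lambda=\max(w_i,w_j)$, except that $\lambda=5$ if both levels are 4.

An upper hairpin extends outward only through mirror loops, with stacks and $1\times1$ loops alternating. The $r$th $1\times1$ loop contains $\tau_{i-r}$ and $\tau_{j+r}$. Such a stem cannot pass a mark of level 3 or 4, and it pays 4 for each tally that it passes. It earns the exterior term $-4u$ exactly when it ends with a stack whose two outer neighbors encode marks.

\subsection{Necessary condition for use of the hexaloop}
\begin{lemma}\label{lem:sound}
If $\Lambda$ occurs as a loop in an MFE structure of some sequence under $\h_N$, then $N\in S$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:stems}, $\Lambda$ lies in a stem of nonpositive energy, which must contain a cap. The stem therefore consists of $y(w)$ on a substring $x(w)$, for some pattern $w$, possibly surrounded by rotated carriers of nonnegative energy. Hence $E\leq0$, which gives
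\begin{equation}\label{equ:T}
T\leq14\mu_0+8.
\end{equation}
We may replace this stem by any other stem inside $x(w)$, so no such stem has energy below $E$. In particular, none has energy at most $-u$.

\emph{Step 1: the pattern follows a walk.} A gap of at least $1.5d$ would give a substring $(\nt{UUA})^r$ with $r\geq1.5d-1$, and (\ref{equ:repeat}) would be below $-u$. Two marks at an illegal distance would make (\ref{equ:probe}) at most $-K$. Every gap is therefore the length of a unique link. By (\ref{equ:init}) and (\ref{equ:probe}), the marks at its ends satisfy $\lambda\leq\kappa$. So their levels are at most the capacity of the link, and there are at least two gaps.

Two or three consecutive gaps total less than $3.5d$, and this total is not illegal. By Lemma \ref{lem:gaps}(i), their links form a directed path in some order. Thus, of any two consecutive links $(e,i)$ and $(e',i')$, one succeeds the other, and $i'-i\equiv\pm1\pmod7$ accordingly. A path of three links has three distinct indices, so the sign never changes. All the links therefore form a directed walk, read forward or backward. Its first link has capacity 4 and a successor, so it leaves an initial vertex. Likewise its last link enters a final vertex.

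The remaining steps are symmetric under reversal of $w$. We assume that $w$ follows a walk, and we write the word of that walk as in (\ref{equ:word}).

\emph{Step 2: the input is $N$.} The ends of links of capacity 1 are tallies. There are $7p$ of them to the left of the midpoint of $c_0$ and $7q+1$ to the right. Put $\mu=\min(p,q)$. Since $p\neq q$,
\begin{equation}\label{equ:count}
T\geq7(p+q)+1\geq14\mu+8,\qquad\text{so}\qquad E\geq28(\mu-\mu_0)-1.
\end{equation}
The ports of $c_0$ are tallies, so their upper hairpin has energy $2u+45$. By Lemmas \ref{lem:words} and \ref{lem:gaps}(iii), we can extend it to the collision at radius $\mu$. It passes $7\mu-1$ marks on each side, all of them tallies. The resulting stem has energy
\begin{equation}\label{equ:rival}
(2u+45)+8(7\mu-1)-4u=56(\mu-\mu_0)+1.
\end{equation}
This would be less than $E$ if $\mu<\mu_0$. Hence $\mu\geq\mu_0$, and (\ref{equ:T}) forces $\mu=\mu_0$ and equality throughout (\ref{equ:count}). As $p$ and $\mu_0$ are even, $p=\mu_0$ and $q=2bN+1$. Moreover, the ends of links of capacity 1 are the only tallies.

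\emph{Step 3: the computation is correct.} Let $t\geq1$. Each port of $c_t$ is an end of a link of capacity 2 and is not a tally, so it has level 2. The upper hairpin on these ports therefore has energy 1. Suppose that $c_t$ has a collision. The edges between $c_t$ and the colliding ports are noncentral, so the marks strictly between have level at most 2. The hairpin then extends to a stem of energy at most $1+4T-4u$. This is below $-u$ by (\ref{equ:T}), a contradiction. Lemma \ref{lem:words} now gives $N\in S$.
\end{proof}

\subsection{Sufficient condition for use of the hexaloop}
Let $N\in S$. By Lemma \ref{lem:words}, choose a word of $R$ with $p=\mu_0$, $q=\mu_0+1$, and no collision at $c_1,\ldots,c_\nu$. Let $w$ be a pattern that follows its walk, with these levels: 4 at the two ends, 1 at the ends of links of capacity 1, 3 in the interior of central edges, and 2 at all other marks. Then $T=14\mu_0+8$ and $E=-1$. Put
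\begin{equation}
z=\nt G^{2\ell}\,x(w)\,\nt G^{2\ell}.
\end{equation}

\begin{lemma}\label{lem:complete}
Under $\h_N$, every stem on $z$ other than $y(w)$ has positive energy.
\end{lemma}
\begin{proof}
We go through the cheap hairpins of $z$, keeping the numbering of positions in (\ref{equ:seq}).

The word $\nt{CAGU}$ occurs only once, and hence so does $\Lambda$. Its stems are inner portions of $y(w)$, and those without the cap have energy at least 1.

The word $\nt{UU}$ occurs only in blocks $\nt U\beta_i\nt A$ with $w_i=0$. Thus $(\nt{UUA})^r$ occurs only for $r<1.02d$. A stem on the tetraloop $\nt{UUAUUA}$ therefore has fewer than $0.51d$ repeat loops, and its energy is positive.

Every other cheap hairpin has size congruent to 1 modulo 3. Suppose that its type is $\nt{CG}$. Its first letter is a $\nt C$ not followed by $\nt G$, so it is the $\nt C$ before some $\tau_i$. Its last letter is a $\nt G$ at a position divisible by 3 and not preceded by $\nt G$, so it follows some $\tau_j$. Suppose instead that its type is $\nt{UA}$. Its last letter is an $\nt A$ preceded by $\nt A$ or $\nt G$. It cannot be $\tau_0$, so it ends a block $\nt U\beta_i\nt A$. By the size condition, its first letter starts another such block. In both cases we have an upper or lower hairpin on two marks.

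No two marks are at an illegal distance. By Lemma \ref{lem:gaps}, the two marks are either consecutive or the ports of a center. If they are consecutive, their levels respect the capacity, and the hairpin has energy at least $K$. Extending it gains at most $4u$ in the upper case and less than $1.02du$ in the lower case, so the energy stays positive.

If they are the ports of a center, only the upper hairpin is cheap. Its energy is positive, and so is that of each extension that does not earn the exterior term. An extension cannot enter another central edge, whose interior marks have level 3. By Lemma \ref{lem:gaps}(iii), it earns the exterior term only at a collision. The only collision is that of $c_0$ at radius $p=\mu_0$, where the word ends. By (\ref{equ:rival}), that stem has energy 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Passing from $\h_N$ to $\h'_N$ raises the energy of the structures that contain $\Lambda$ and changes nothing else. By Lemma \ref{lem:sound}, none of those structures is optimal.

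(b) Let $x$ contain $z$. The span of a stem cannot contain $\nt G^{2\ell}$, because its hairpin has size less than $\ell$, and each strand of its other loops has at most four letters, not all $\nt G$. So a stem whose span meets this copy of $x(w)$ lies within $z$, together with its two neighbors. By Lemmas \ref{lem:stems} and \ref{lem:complete}, an MFE structure under $\h_N$ either contains $y(w)$ or leaves $x(w)$ unpaired in the exterior loop. The latter is impossible, since adding $y(w)$ would lower the energy. Under $\h'_N$ the loop $\Lambda$ is not cheap, so no MFE structure contains it.

(c) By the same lemmas, $y(w)$ is the unique MFE structure of $x(w)$ under $\h_N$. Obtain $x'$ from $x(w)$ by changing $\tau_n$ from $\nt A$ to $\nt G$. This destroys $\Lambda$ and creates no cheap hairpin. A stem of mirror loops may now pass $\tau_n$, but it earns no exterior term there and cannot continue. So every stem on $x'$ has positive energy, and the empty structure is the unique MFE structure of $x'$.

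The changed letter is not adjacent to a pair of $y(w)$. Without hexaloop bonuses, $y(w)$ therefore has the same energy on $x(w)$ and on $x'$. That energy would have to be negative on the first sequence and positive on the second.
\end{proof}

\section{Results}
We now turn to the base pair counting model of \cite{Chitsaz14}, in which $\h=(h_1,h_2,h_3)$ lists the energies of A-U, C-G, and G-U pairs. The average measured values used there are $(-2,-3,-1)$ kcal/mol. We ask whether parameters predict every member of an infinite family of sequence-structure pairs. To describe a family, write each member as a word in which every nucleotide carries its dot or bracket and, if it is paired, the letter of its partner.

For families given by finite automata, the answer follows from the product construction of \cite{BarHillel61} and the linear programming view of dynamic programming \cite{Martin90}.

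\begin{proposition}\label{prop:regular}
In the base pair counting model, let a family $D$ be given by a finite automaton. Then $H(D)\cup\{0\}$ is a polyhedral cone. Compatibility of $D$, and whether a given rational $\h$ predicts all of $D$, are decidable in polynomial time.
\end{proposition}
\begin{proof}
Take the product of the automaton with a fixed context-free grammar for secondary structures. This gives a grammar of polynomial size whose derivations describe a member $(x,y)\in D$ together with an arbitrary structure $s$ of $x$. Attach vectors to the productions so that each derivation has total $c(x,s)-c(x,y)$, and remove the nonterminals that occur in no complete derivation. Then $\h$ predicts $D$ iff every complete derivation has nonnegative energy.

This holds iff there are real numbers $\phi(X)$, with $\phi\geq0$ at the start symbol, such that
\begin{equation}
\phi(X)\leq\langle v,\h\rangle+\textstyle\sum_i\phi(Y_i)
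\end{equation}
for every production of $X$ with vector $v$ and nonterminals $Y_i$ on its right side. Sufficiency follows by induction on derivations. For necessity, let $\phi(X)$ be the infimum of the energies of derivations from $X$. It is finite because $X$ occurs in a complete derivation. The inequalities are linear and homogeneous in $(\h,\phi)$. A nonzero $\h$ can be sought with six linear programs, one for each condition $h_i=\pm1$.
\end{proof}

A single stem of variable length changes the answer. Recall that a grammar is \emph{linear} if each production has at most one nonterminal on its right side. Let $D_0$ be the following training set.
\begin{center}
\begin{tabular}{ccc}
\texttt{GAAACU}&\texttt{GAAAACUU}&\texttt{GGGGU}\\
\texttt{(...).}&\texttt{.((...))}&\texttt{(...)}
\end{tabular}
\end{center}
Listing the competing structures shows that $(-2,-3,-1)\in H(D_0)$ and that every $\h\in H(D_0)$ satisfies
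\begin{equation}\label{equ:cone}
2h_1\leq h_2\leq h_1,\qquad h_2\leq h_3\leq0.
\end{equation}
Since $\h\neq0$, these inequalities imply $h_1<0$.

\begin{theorem}\label{thm:family}
In the base pair counting model, there is no algorithm that, given a linear grammar for a family $F$ of unbranched stem-loops, distinguishes the case $H(D_0\cup F)=H(D_0)$ from the case $H(D_0\cup F)=\emptyset$. In particular, it is undecidable whether such a family is compatible, and whether $(-2,-3,-1)$ predicts all its members.
\end{theorem}
\begin{proof}
We reduce from the Post correspondence problem, which is undecidable \cite{Post46}: given disjoint alphabets $I,J$ and morphisms $f,g:I^*\to J^*$, is there a nonempty word $v$ with $f(v)=g(v)$?

Call $[j,\alpha]=\nt G^j\alpha\,\nt C^j$ a \emph{block of height} $j$. Assign to each $a\in I\cup J$ two heights $a^+,a^-\geq2$, all distinct. Put $P(a)=[a^+,\nt A][a^-,\nt U]$, extend $P$ to words by concatenation, and let $Q(v)$ be the reverse complement of $P(v)$. For a sequence of blocks $B$, let $Z(B)$ consist of \emph{inert} blocks $[j,\nt{AAA}]$ with the heights of $B$ in reverse order.

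The sequences of $F$ have the form $\nt U\,X\,\nt{AAA}\,Y$. They are built from the outside in, by steps that append a word to $X$ and prepend a word to $Y$:
\begin{center}
\begin{tabular}{lll}
Step&Appended to $X$&Prepended to $Y$\\ \hline
first kind, $a\in I$&$P(a)\,Z(Q(f(a)))$&$Q(f(a))\,Z(P(a))$\\
spacer&$[1,\nt{AAA}]$&$[1,\nt{AAA}]$\\
second kind, $a\in I$&$Q(a)\,Z(P(g(a)))$&$P(g(a))\,Z(Q(a))$
\end{tabular}
\end{center}
We use one or more steps of the first kind, then the spacer, then one or more of the second kind. With inert blocks omitted,
\begin{equation}
X=P(v)\,Q(v'),\qquad Y=P(g(v'))\,Q(f(v))
\end{equation}
for arbitrary nonempty $v,v'\in I^*$. Each block of $X$ faces a block of $Y$ of the same height, and at least one of the two is inert. The prescribed structure $y$ pairs the $\nt G$ and $\nt C$ letters of facing blocks, and pairs each $\nt U$ in a block with the middle $\nt A$ opposite it. It is unbranched, and the steps define a linear grammar.

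Call a structure \emph{tight} if every $\nt U$ is paired with an $\nt A$ and every $\nt G$ with a $\nt C$. A tight structure has energy $h_1\#\nt U+h_2\#\nt G$. Relative to this value, an unpaired $\nt U$ costs $-h_1$, an unpaired $\nt G$ costs $-h_2$, and a G-U pair costs $h_3-h_1-h_2$. For $\h\in H(D_0)$, each cost is at least $-h_1>0$ by (\ref{equ:cone}). The only defect of $y$ is its unpaired first letter. Hence $\h$ predicts $(x,y)$ iff $x$ has no tight structure. It remains to show that some sequence of $F$ has a tight structure iff the Post instance has a solution.

Suppose that $v=v'$ is a solution. Pair the first $\nt U$ with the first $\nt A$ after $X$, and fold each inert block into a hairpin. Pair $P(v)$ with $Q(v)$, and $P(g(v))$ with $Q(f(v))$. These pairs enclose the spacers, so the result is a valid tight structure.

Conversely, take a tight structure. Since $\#\nt G=\#\nt C$, every $\nt C$ is paired. Each A-U pair therefore encloses equally many $\nt G$ and $\nt C$ letters, so its ends have the same height, where letters outside blocks have height zero. The first $\nt U$ must pair with one of the three letters between $X$ and $Y$. No pair can then join $X$ to $Y$.

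Each $\nt U$ in $X$ has height $a^\pm$ with $a\in I$, and no inert block of $X$ has such a height. So each $\nt U$ of height $a^+$, which lies in $Q(v')$, pairs with an $\nt A$ of that height in $P(v)$. These pairs are nested, so $v'$ is a subsequence of $v$. The heights $a^-$ show that $v$ is a subsequence of $v'$. Hence $v=v'$. The same argument in $Y$, with the heights of $J$, gives $g(v')=f(v)$.
\end{proof}

\section{Discussion}
Learnability from a finite training set is a question about a computable polytope. Exact generalization is undecidable, both over all sequences in one fixed model $\mathcal{T}_\ell$ and over linear-grammar families in the three-parameter model. Even the question whether the hexaloop table of $\mathcal{T}_\ell$ can be dropped after refitting has no algorithmic answer. Proposition \ref{prop:regular} gives a class of infinite families for which exact assessment remains possible.

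The proof of Theorem \ref{thm:main} needs only a lower bound on the energies of loops that are not cheap. It is therefore unaffected by a nonnegative logarithmic extrapolation beyond $\ell$ or by the customary limit on interior loop size. It does use isolated pairs, unphysical parameter values, and a hairpin length table far longer than the 30 entries found in current software. It concerns exact recovery of whole structures, so it does not preclude guarantees on the fraction of correct base pairs. We do not know whether equivalence of parameter vectors is undecidable for $\ell=30$, or whether it becomes decidable in a neighborhood of the measured Turner parameters.

\end{document}
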